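# Region Counts Bound the Generalization Gap in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) found experimentally that the number of decision regions on segments between training points tracks the generalization gap of a neural network. We prove that it bounds the gap, whatever the training algorithm, when the dimension $d\ge2$ is fixed, the inputs have an almost everywhere continuous density, and the sample size $N$ grows. Up to a vanishing term, the gap is at most half the amount by which the count on training segments exceeds a grid count on test segments. The factor one half is optimal. The result needs a bound on local complexity, which is sharp up to logarithms and holds for two-layer ReLU networks of width $o(N^{d/(d-1)}/\log N)$. Variants using unlabeled endpoints or $d$-dimensional simplices hold for ReLU networks of any size.

We then study the binary interpolator with the fewest regions, in network classes that are large enough and obey the complexity bound. For Gaussian mixture inputs, it asymptotically minimizes the test region count plus twice the test error. For noisy labels from a balanced halfspace, it is Bayes consistent below noise rate $1/4$ and no better than chance above it. We also show that the bound for training segments can fail without a density, or when $N$ is subexponential in $d$.

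## 1. Introduction

An overparameterized network can fit its training set in many ways. Its success on new data is usually attributed to an implicit bias toward simple predictors. This explanation requires a notion of simplicity and a proof that simple predictors generalize. Norms, margins and sharpness have such proofs in various settings, but they depend on how the predictor is parametrized.

Li et al. (2025), building on Somepalli et al. (2022), proposed a notion that depends only on the predicted labels. The *region count* is the average number of connected decision regions in a segment or simplex spanned by training points. They report correlations with the generalization gap as high as 0.99. They also bound the count by $O(N/\eta)$ for a two-layer model at the edge of stability with learning rate $\eta$. The link between the count and generalization remains an empirical finding in their work.

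We establish this link through the inequality
$$2\cdot\text{generalization gap}\ \le\ \text{training count}-\text{test count}+o(1).$$
It holds uniformly over classes that can memorize arbitrary labels, in which the gap need not vanish. All positive results assume a fixed dimension and an input density, and most require that density to be almost everywhere continuous. Our contributions are as follows.

1. We prove the inequality, with its optimal constant, under a local complexity condition. When one endpoint of each segment is an unlabeled point, a corresponding inequality holds for all ReLU networks (Theorem 5.2).
2. We bound the test error by the training error and the training count of Li et al., in every counting dimension $k$. The permitted two-layer width is $o(N^{d/(d-k)}/\log N)$ for $k<d$. For $k\ge d$ the classifier is unrestricted (Theorem 5.3).
3. For binary labels and suitable network classes, we determine what a bias toward few regions learns. We obtain a variational limit for Gaussian mixture inputs and a noise threshold of $1/4$ for balanced halfspaces (Section 6).

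These results give no guarantee at the dimensions of image benchmarks. Proposition 7.3 shows that the bound for training segments cannot hold in that regime without further assumptions.

## 2. Related Works

**Regions of Neural Networks.** Hanin and Rolnick (2019) and Özkan and Hirsch (2026) count linear regions of random networks. The preprint arXiv:2612.08594 studies how often a great circle crosses a random network's decision boundary. Safran et al. (2022) derive generalization from a bound on linear regions for univariate shallow networks trained by gradient flow. Kharel et al. (2026) use occupied activation regions in a bound for least squares. To our knowledge, no published result bounds the gap by the decision region count of Li et al. independently of the algorithm.

**Predicting Generalization.** Accuracy at mixup points (Zhang et al., 2018) is a successful empirical predictor of generalization (Natekar and Sharma, 2020; Schiff et al., 2021). Treating points near the training data as substitutes for fresh samples goes back to vicinal risk (Chapelle et al., 2000). Theorem 5.3 rests on this idea, and we determine when the substitution is valid uniformly. Göring et al. (2026) obtain certificates of a different kind from learned representations and unlabeled data.

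**Interpolation and Continuum Limits.** In fixed dimension, interpolators with narrow spikes can be consistent (Belkin et al., 2018; Haas et al., 2023), while standard minimum-norm interpolators often are not (Rakhlin and Zhai, 2019). Our constructions use such spikes. The closest precedent for Theorem 6.1 is García Trillos and Murray (2017). They show that risk minimization with a graph total variation penalty converges to a perimeter-penalized problem, and they interpret overfitting as a loss of compactness. We follow their variational strategy. Their penalty sees only the labels at the training points, so it cannot distinguish between interpolators. In our setting the risk term arises from the region count itself.

## 3. Motivation

**Example 1 (Islands).** Take a simple classifier and repair each training error with a tiny island of the correct label. A segment starting at a repaired point must leave the island, so it gains one region. Segments have two ends, so the training count rises by about twice the resulting gap. Test segments are almost unaffected.

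Our main theorem says that there is no cheaper way to overfit. The next example shows the obstacle to proving this.

**Example 2 (Tubes).** The training segments form a null set. A network can predict correctly in thin tubes around them and incorrectly everywhere else. Its training count is then that of a perfect classifier.

A cube of side $N^{-1/(d-1)}$ is crossed by about $N$ training segments. Building the tubes therefore uses about $N$ parameters *inside each such cube*. Memorization needs only $O(N)$ parameters in total. Our complexity condition covers the range between these two budgets.

## 4. Preliminary

Fix $d\ge2$ and $K\ge2$. The examples $z_i=(x_i,y_i)$, $i\le N$, are independent copies of $(x,y)\in\mathbb R^d\times[K]$. The law $\mu$ of $x$ has a density $p$. Put $\pi_c=\mathbb P(y=c)$ and $\pi_{\max}=\max_c\pi_c$. The test error is $\operatorname{err}$, the training error is $\widehat{\operatorname{err}}$, and $\operatorname{gap}=\operatorname{err}-\widehat{\operatorname{err}}$.

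A *network* is a finite ReLU network with biases, followed by an argmax with a fixed tie-breaking rule. In the binary case we use labels $\{0,1\}$ and classifiers $\mathbf 1\{F>0\}$.

### 4.1 Definition of the Counts

Let $R(f;x_0,\dots,x_k)$ be the number of maximal path-connected sets of constant label in the convex hull of $x_0,\dots,x_k$. Let $U_N$ denote the average over ordered $(k+1)$-tuples of distinct training examples.

**Definition 4.1 (Training and Mixed Counts).**
$$\hat R_k(f)=U_NR(f;\cdot),\qquad \hat R_{\rm mix}(f)=\frac1N\sum_{i=1}^N\mathbb E_{x'\sim\mu}R(f;x_i,x').$$

Thus $\hat R_k$ is the region count of Li et al., with vertices drawn without replacement. Write $m_t=(1-t)x+tx'$ for the points of a segment and $m_\lambda=\sum_j\lambda_jx_j$ for those of a simplex.

**Definition 4.2 (Test Count).** For independent $x,x'\sim\mu$,
$$T_M(f)=1+\sum_{l=1}^M\mathbb P\big(f(m_{(l-1)/M})\ne f(m_{l/M})\big),\qquad T(f)=\sup_MT_M(f).$$

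The count $T_M$ is evaluated on a grid, as in the experiments of Li et al. It requires no test labels.

### 4.2 Local Complexity

**Definition 4.3 (Resolved Classes).** Classes $\mathcal F_N$ are *tame at scale* $r_N$ if, for every ball $B$, there are $V_N=o(N)$ and $\eta_N\to0$ with the following property. To each dyadic cube $Q$ of side $r_N$ meeting $B$ one can assign a class $\mathcal H_Q$ so that:

- for each label $c$, the sets $\{h=c\}$, $h\in\mathcal H_Q$, have VC dimension at most $V_N$;
- each $f\in\mathcal F_N$ agrees on $Q$ with a member of $\mathcal H_Q$, for all but $\eta_Nr_N^{-d}$ of these cubes.

For $k<d$, the classes are *$k$-resolved* if they are tame at scale $s_N$, the smallest power of two that is at least $N^{-k/(d-k)}$. For $k\ge d$, all classes of measurable classifiers are called $k$-resolved.

**Lemma 4.4.** *Let $k<d$. Networks of a given architecture, with depth $L$, first-layer width $n$, $q$ other units and arbitrary weights, are $k$-resolved if*
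$$Lq(q+ns_N)\log N=o(N).$$
*This includes two-layer networks of width $o(N^{d/(d-k)}/\log N)$.*

An inequality with an $o_P(1)$ term holds *uniformly* if one random remainder, tending to zero in probability, works for the whole class. Suprema are assumed measurable.

## 5. Region Counts Bound Generalization Gaps

**Assumption 5.1.** The density $p$ is continuous almost everywhere.

No assumption is made on the labels.

**Theorem 5.2.** *Suppose Assumption 5.1 holds, and fix $M\ge1$.*

*(a) Uniformly over any 1-resolved classes of networks,*
$$\operatorname{gap}(f)\le\tfrac12\big(\hat R_1(f)-T_M(f)\big)+o_P(1).$$

*(b) Uniformly over all networks,*
$$\operatorname{gap}(f)\le\hat R_{\rm mix}(f)-T_M(f)+o_P(1).$$

*(c) Suppose $p$ is positive and Lipschitz on a convex body and zero outside it. For $N\ge2$, with probability at least $1-1/N$, the remainder in (b) is at most $CM(\log N)^{1+2/d}N^{-1/d}$, where $C=C(p,d,K)$.*

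For binary labels, Lemma 6.4 applied to a halfspace gives asymptotic equality in both (a) and (b). Hence neither constant can be improved.

The next theorem needs no unlabeled data. Let
$$D_k=\sum_c\big(1-(1-\pi_c)^{k+1}\big)$$
be the expected number of distinct labels among $k+1$ examples. Asymptotically, no interpolator has a smaller count.

**Theorem 5.3.** *For any density $p$ and any fixed $k\ge1$, uniformly over $k$-resolved classes,*
$$(1-\pi_{\max})^k\operatorname{err}(f)\le\hat R_k(f)-D_k+(k+1)\widehat{\operatorname{err}}(f)+o_P(1).$$
*For $k=1$ one also has*
$$\operatorname{err}(f)\le\hat R_1(f)-2+\pi_{\max}+2\widehat{\operatorname{err}}(f)+o_P(1).$$

For balanced classes, the last bound says that an interpolator's gap is at most the excess of its count over $D_1=2-1/K$. This is informative when the count is near its minimum. Theorem 5.2 remains informative for complicated boundaries, because it subtracts their contribution.

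Proofs are deferred to the appendix. They rest on two lemmas. The first says that a resolved classifier cannot distinguish the interiors of training simplices from those of fresh ones.

**Lemma 5.4.** *Let $\mathcal F_N$ be $k$-resolved, let $c$ be a label, and let $\psi(\lambda,z_0,\dots,z_k)$ be bounded and measurable. With $d\lambda$ uniform on the standard simplex,*
$$\mathbb E\sup_{f\in\mathcal F_N}\Big|(U_N-\mathbb E)\int\psi\,\mathbf 1\{f(m_\lambda)=c\}\,d\lambda\Big|\to0.$$
*For segments from a training point to a fresh point, the same holds over all measurable classifiers.*

The second says that a bounded count rules out fine oscillation, including away from the training segments.

**Lemma 5.5.** *Suppose Assumption 5.1 holds and $\mathcal F_N$ are 1-resolved classes of networks. Every sequence of sample sizes has a subsequence along which the following holds almost surely.*

*Choose $f_N\in\mathcal F_N$ for infinitely many of these $N$, with $\hat R_1(f_N)$ bounded. Then there are a further subsequence and a measurable classifier $g$ such that*
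$$\mathbb P\big(f_N(m_t)\ne g(m_t)\big)\to0\quad\text{for every }t\in[0,1],\tag{1}$$
$$\liminf\big(\hat R_1(f_N)+2\widehat{\operatorname{err}}(f_N)\big)\ge T(g)+2\operatorname{err}(g).\tag{2}$$
*The same holds for arbitrary networks if $\hat R_1$ is replaced by $\hat R_{\rm mix}$ and both factors 2 by 1.*

## 6. What a Bias Toward Few Regions Learns

In this section labels are binary and Assumption 5.1 holds. Call classes of networks *admissible* if they are 1-resolved and contain the architecture with first-layer width $7N$ followed by $\lceil\log N\rceil$ hidden layers of width $\lceil\log N\rceil$. That architecture is itself admissible by Lemma 4.4.

**Theorem 6.1.** *Let $p$ be a finite mixture of log-concave densities that are positive on a common ball, such as a Gaussian mixture. Let $f_N$ minimize $\hat R_1$ among the interpolators in admissible classes. Then*
$$J(g)=T(g)+2\operatorname{err}(g)$$
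*attains its minimum over measurable classifiers, and in probability*
$$\hat R_1(f_N)\to\min J,\qquad \inf_{g\in\operatorname{argmin}J}\mu(f_N\ne g)\to0.$$

Choosing the fewest regions therefore amounts to risk minimization with a boundary penalty whose weight does not vanish. Whether this bias is harmful depends on the noise.

**Theorem 6.2.** *Let the labels come from a halfspace of $\mu$-measure $1/2$, flipped independently with probability $\rho<1/2$. Let $f_N$ minimize $\hat R_1$ among interpolating two-layer networks of width $n$, where $6N+2\le n=o(N^{d/(d-1)}/\log N)$. Then, in probability,*
$$\operatorname{err}(f_N)\to\begin{cases}\rho,&\rho<1/4,\\ 1/2,&\rho>1/4.\end{cases}$$

Subtracting the test count removes the bias.

**Theorem 6.3.** *For every label distribution and $\varepsilon>0$ there is an $M_0$ with the following property. Fix $M\ge M_0$, and let $f_N$ minimize $\hat R_1-T_M$, up to $o(1)$, among the interpolators in admissible classes. With probability tending to one, $\operatorname{err}(f_N)$ is within $\varepsilon$ of the Bayes error.*

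The proofs combine Section 5 with a network version of Example 1. Call $g=\mathbf 1\{G>0\}$ *regular* if $G$ is a ReLU network whose zero set is a finite, possibly empty, union of $(d-1)$-dimensional polyhedra across which $G$ changes sign. For such $g$, bounded convergence gives $T(g)=\lim_MT_M(g)=\mathbb ER(g;x,x')$.

**Lemma 6.4.** *For regular $g$, almost surely there are interpolators $f_N$ with $\operatorname{err}(f_N)\to\operatorname{err}(g)$, $T_M(f_N)\to T_M(g)$ for all $M$, and*
$$\hat R_1(f_N)\to T(g)+2\operatorname{err}(g),\qquad \hat R_{\rm mix}(f_N)\to T(g)+\operatorname{err}(g).$$
*They eventually belong to any admissible classes. If $g$ is a halfspace or a constant, they are two-layer networks of width at most $6N+2$.*

## 7. Ablation Studies

We now remove the hypotheses one at a time. The label is $y=\mathbf 1\{x^{(1)}>0\}$, where $x^{(1)}$ is the first coordinate. Call interpolators *$k$-deceptive* if $\hat R_k\to D_k$ and $\operatorname{err}\to1$ in probability. They violate the conclusion of Theorem 5.3, and for $k=1$ also that of Theorem 5.2(a).

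**Proposition 7.1 (Local Complexity).** *Let $x$ be standard Gaussian and $k<d$. If $V_N=o(N)$ is relaxed to $V_N=O(N\log^2N)$ in Definition 4.3, the resulting classes can contain $k$-deceptive networks.*

**Proposition 7.2 (Density).** *If $x$ is uniform on the unit circle, there are two-layer networks of width $N+2$ that are $k$-deceptive for every $k$.*

**Proposition 7.3 (Dimension).** *There is a constant $c_0>0$ with the following property. If $x\sim\mathcal N(0,I_d)$ and $N,d\to\infty$ with $N\le e^{c_0d}$, there are 1-deceptive two-layer networks of width $N+2$.*

## 8. Conclusions and Future Directions

For inputs with an almost everywhere continuous density in fixed dimension, each unit of generalization gap costs a resolved network at least two regions per training segment. This proves one direction of the relation observed by Li et al., with its exact constant.

Two questions remain. We have not shown that gradient descent approximately minimizes the count or its excess over the test count. We also do not know which properties of training or data restore the inequality in high dimension.

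## Appendix A. Proof

Constants $C,c_0>0$ may change between lines. They never depend on $N$, the classifier or the cube size.

### A.1 Proof of Lemma 4.4

Write $s=s_N$. A hyperplane meets $O(s^{1-d})$ of the cubes meeting $B$. For any $\omega_N\to\infty$, all but $O(s^{-d}/\omega_N)$ cubes therefore meet at most $b=\lceil\omega_Nns\rceil$ first-layer hyperplanes.

On such a cube, the other first-layer neurons are affine and can be replaced by connections from the input. This leaves $W=O(q(q+b))$ parameters. The signs of a ReLU architecture with $W$ parameters and depth $L$, with skip connections allowed, have VC dimension $O(WL\log W)$ (Bartlett et al., 2019). Each label set is a Boolean combination of $K-1$ such sets. Taking $\omega_N$ to grow slowly gives $V_N=o(N)$. ∎

### A.2 A Uniform Law on Small Cubes

**Lemma A.1.** *Let $k<d$, and let $\mathcal F_N$ be tame at a scale $r=r_N\in[s_N,1]$. For each tuple $\mathbf z=(z_0,\dots,z_k)$ and each $r$-cube $Q$ meeting a fixed ball, let $\nu_Q(\mathbf z)$ be a measure on $Q\times Q$. Assume:*

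*(i) its mass satisfies $|\nu_Q|\le Cr^k$;*

*(ii) given any $k$ entries of $\mathbf z$, the probability over the remaining entry that $\nu_Q\ne0$ is at most $Cr^{d-k}$.*

*For $\phi:[K]^2\to\{0,1\}$, put $S_f=\sum_Q\int\phi(f(a),f(b))\,d\nu_Q(a,b)$. Then*
$$\mathbb E\sup_{f\in\mathcal F_N}|(U_N-\mathbb E)S_f|\to0.$$

*Proof.* Split the sample into $k+1$ disjoint blocks of size $N'=\lfloor N/(k+1)\rfloor$. Let $\bar U$ average over tuples whose $j$th entry lies in block $j$. As in Hoeffding (1963), $U_N$ is the average of $\bar U$ over permutations of the sample. By convexity it suffices to treat $\bar U$.

Fix $Q$, a position $j$, and an index $i$ in block $j$. Let $w_i$ be the average of $|\nu_Q|$ over the $N'^k$ tuples containing $i$. In the expansion of $\mathbb Ew_i^2$, a tuple paired with itself contributes at most $Cr^{2k}r^{d-k}$. Two distinct tuples contribute at most $Cr^{2k}r^{2(d-k)}$, by first integrating an entry that belongs to only one of them. Since $N^{-k}\le r^{d-k}$,
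$$\mathbb Ew_i^2\le C(r^{2d}+N^{-k}r^{d+k})\le Cr^{2d}.\tag{3}$$

The sets $A_h=\{(a,b):\phi(h(a),h(b))=1\}$, $h\in\mathcal H_Q$, have VC dimension $V=O(V_N+1)$. For fixed points $\xi_i$, fixed weights $v_i$ and independent random signs $\epsilon_i$,
$$\mathbb E\sup_h\Big|\sum_i\epsilon_iv_i\mathbf 1_{A_h}(\xi_i)\Big|\le C\Big(V\sum_iv_i^2\Big)^{1/2}.\tag{4}$$
This follows from Dudley's inequality and the uniform entropy bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). By Jensen's inequality, (4) remains true with $\sigma_i(A_h)$ in place of $v_i\mathbf 1_{A_h}(\xi_i)$, for measures $\sigma_i$ of mass $v_i$.

Write $\bar U-\mathbb E$ as a telescoping sum, replacing one block average at a time by an expectation. Conditionally on the other blocks, the $j$th term is a centered average of $N'$ independent random measures. Their masses are conditional expectations of the $w_i$, so they satisfy (3). Symmetrization and (4) give
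$$\mathbb E\sup_{h\in\mathcal H_Q}|(\bar U-\mathbb E)\nu_Q(A_h)|\le Cr^d\sqrt{V/N}.$$
Summing over the $O(r^{-d})$ cubes bounds the nonexceptional cubes' contribution by $C\sqrt{V/N}$.

An exceptional cube contributes at most $Y_Q=\bar U|\nu_Q|+\mathbb E|\nu_Q|$, and $\mathbb EY_Q^2\le Cr^{2d}$ by (3). By Cauchy–Schwarz, any $\eta_Nr^{-d}$ cubes contribute at most $(\eta_Nr^{-d}\sum_QY_Q^2)^{1/2}$. This has expectation $O(\sqrt{\eta_N})$. ∎

### A.3 Proofs of Lemma 5.4 and Theorem 5.3

*Proof of Lemma 5.4.* We may assume $0\le\psi\le1$.

First let $k<d$. Restrict $\psi$ to the event that:

- $\lambda_j\ge\delta$, $|x_j|\le1/\delta$ and $p(x_j)\le1/\delta$ for every $j$;
- the matrix $(x_j-x_0)_{j=1}^k$ has least singular value at least $\delta$.

The expected supremum changes by at most twice the probability of the complement, which vanishes as $\delta\to0$. So fix $\delta$.

Let $\nu_Q$ be the image of $\psi\mathbf 1\{m_\lambda\in Q\}\,d\lambda$ under $\lambda\mapsto(m_\lambda,m_\lambda)$. The singular value bound gives (i). For (ii), cover the permitted $\lambda$ by $O(r^{-k})$ balls of radius $r$ with permitted centers. Fix all vertices except $x_j$. If $m_\lambda\in Q$ for some $\lambda$ in a given ball, then $x_j$ lies in a set of volume $O(r^d)$. On the restricted event this has probability $O(r^d)$. A union bound gives (ii), and Lemma A.1 applies.

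Now let $k\ge d$. The vertices almost surely span $\mathbb R^d$ affinely. The image of $\psi\,d\lambda$ under $m_\lambda$ thus has a density $q_{\mathbf z}$ with $\|q_{\mathbf z}\|_1\le1$. The supremum over all classifiers is at most $\|(U_N-\mathbb E)q_{\mathbf z}\|_1$. Averaging over permutations bounds its expectation by that for an average over $N'$ disjoint tuples. This tends to zero by the law of large numbers in the separable space $L^1(\mathbb R^d)$.

For mixed segments, integrating the fresh endpoint already produces a density. The same law of large numbers applies. ∎

*Proof of Theorem 5.3.* Draw $\lambda$ uniformly from the part of the simplex where $\lambda_0\ge1-\delta$, and put $m=m_\lambda$. As $\delta\to0$, the law of $(m,y_0,\dots,y_k)$ converges in total variation to that of $(x_0,y_0,\dots,y_k)$. To see this, condition on $\lambda,z_1,\dots,z_k$ and use the continuity of translations and dilations in $L^1$.

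A simplex has at least as many regions as it has distinct predicted labels. Hence
$$R(f;x_0,\dots,x_k)+\sum_j\mathbf 1\{f(x_j)\ne y_j\}\ge\#\{y_0,\dots,y_k\}+\mathbf 1\{f(m)\notin\{y_0,\dots,y_k\}\}.$$
Average over $\lambda$ and apply $U_N$. The first term on the right tends to $D_k$. By Lemma 5.4, the second is uniformly within $o_P(1)$ of its expectation. As $\delta\to0$, that expectation tends uniformly in $f$ to
$$\mathbb E\big[\mathbf 1\{f(x_0)\ne y_0\}(1-\pi_{f(x_0)})^k\big]\ge(1-\pi_{\max})^k\operatorname{err}(f).$$

For $k=1$, use instead
$$R(f;x_0,x_1)-1+\sum_{j=0}^1\mathbf 1\{f(x_j)\ne y_j\}\ge\mathbf 1\{f(m)\ne y_0\}+\mathbf 1\{f(m)\ne y_1\}.$$
The limiting expectation on the right is at least $\operatorname{err}(f)+1-\pi_{\max}$. ∎

### A.4 Proofs of Lemma 5.5 and Theorem 5.2(a, b)

*Proof of Lemma 5.5.* The argument uses countably many instances of Lemma A.1, Lemma 5.4 and the law of large numbers. Pass to a subsequence along which they all hold almost surely, and fix such an outcome.

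**Step 1: localization.** Let $O$ be the open set of points near which $p$ lies between two positive constants. Assumption 5.1 gives $\mu(O)=1$. Let $\Omega$ be the union of open segments with distinct endpoints in $O$. It contains $O$, so $m_t\in\Omega$ almost surely for each $t\in[0,1]$.

Fix $a_0=(1-t_0)a_1+t_0a_2\in\Omega$, with $a_1,a_2\in O$. Choose small separated balls $B_1,B_2$ around $a_1,a_2$ on which $p$ lies between positive constants. Choose a compact interval $I\subset(0,1)$ with $t_0$ in its interior.

We show that $(f_N)$ is precompact in measure on a sufficiently small dyadic cube $Q_0\ni a_0$. Countably many such cubes cover $\Omega$, and every $m_t$ has a density. A diagonal argument will then give (1).

**Step 2: local oscillation.** We use a nonlocal energy in the spirit of Bourgain et al. (2001). Let $Q\subset Q_0$ be a dyadic cube of side $r$. For $(x,x')\in B_1\times B_2$, let $\nu_Q$ be the image of
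$$r^{-1}\mathbf 1\{t,t'\in I,\ m_t,m_{t'}\in Q\}\,dt\,dt'$$
under $(t,t')\mapsto(m_t,m_{t'})$. For other endpoints put $\nu_Q=0$. Conditions (i) and (ii) hold with $k=1$, as in A.3. Define
$$S_f^r=\sum_Q\nu_Q\{f(a)\ne f(b)\},$$
$$\hat d(f,h)=U_N\Big[\mathbf 1_{B_1\times B_2}\int_I\mathbf 1\{m_t\in Q_0,\ f(m_t)\ne h(m_t)\}\,dt\Big].$$

If two points of a segment lie in one cube and have different labels, both parameters are within $Cr$ of a label change. Also, for fixed $t$, the parameters $t'$ giving the same cube have measure at most $Cr$. Therefore
$$U_NS_f^r\le Cr\hat R_1(f),\qquad |U_NS_f^r-U_NS_h^r|\le C\hat d(f,h).\tag{5}$$

Let $\Pi_rf$ assign to each $r$-cube the label that occupies the most volume in it. We claim that, for every $\varepsilon>0$,
$$\operatorname{vol}\big(\{f\ne\Pi_rf\}\cap Q_0\big)\le\varepsilon+C_\varepsilon\mathbb ES_f^r.\tag{6}$$

For $\tau=t'-t>0$, the pair $(m_t,m_{t'})$ has density $p(x)p(x')\tau^{-d}$ at $(a,b)$, where $x=a-t(b-a)/\tau$ and $x'=x+(b-a)/\tau$. Take $Q_0$, an open cone $\Theta$ around $a_2-a_1$, and $\delta$ sufficiently small. For $a,b\in Q_0$ with $b-a\in\Theta$, the conditions
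$$|t-t_0|<\delta,\qquad \Big|\tau\frac{|a_2-a_1|}{|b-a|}-1\Big|<\delta$$
then imply $t,t'\in I$ and $(x,x')\in B_1\times B_2$. Integrate over these $(t,\tau)$. On the pairs in $Q\times Q$ with $b-a\in\Theta$, the density of $\mathbb E\nu_Q$ is at least $c_0r^{-1}|b-a|^{1-d}$, and hence at least $c_0r^{-d}$.

By scaling, (6) reduces to the following statement on the unit cube: if
$$\iint_{b-a\in\Theta}\mathbf 1\{h_i(a)\ne h_i(b)\}\,da\,db\to0,$$
then $\min_c\operatorname{vol}\{h_i\ne c\}\to0$.

To prove it, let $u$ be a weak $L^2$ limit of the label indicator vectors along a subsequence. It takes values in the probability simplex. The tensor products also converge weakly, so $\langle u(a),u(b)\rangle=1$ for almost all pairs with $b-a\in\Theta$. For these pairs, $u(a)$ and $u(b)$ are the same vertex of the simplex. Each interior point of the cube has a neighborhood $E$ and a ball $E'$ in the cube with $E'-E\subset\Theta$. So $u$ is almost everywhere locally constant, and by connectedness it equals one vertex throughout. This proves the statement and (6).

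**Step 3: passing to larger scales.** Fix a dyadic $r\le1$ no larger than the side of $Q_0$. Interpolate geometrically, rounding to powers of two, to obtain
$$s_N=r_0\le r_1\le\dots\le r_{2d}=r.$$
Then $r_j\to0$ for $j<2d$. Since $s_N\ge1/N$, we have $r_{j+1}/r_j\le2N^{1/(2d)}$.

On $Q_0$, set $f^0=f$ and $f^{j+1}=\Pi_{r_j}f^j$. The classes $\{f^j:f\in\mathcal F_N\}$ are tame at scale $r_j$. For $j=0$ this is the hypothesis. For $j\ge1$, there are only $K^{O(\sqrt N)}$ possible restrictions to an $r_j$-cube. The indicators $\mathbf 1\{f^j\ne f^{j+1}\}$ are also tame at scale $r_j$, because $f^{j+1}$ is constant on each such cube.

Suppose inductively that $f_N$ and $f_N^j$ differ by $o(1)$, both in volume on $Q_0$ and in $\hat d$. By (5) and the bound on the count, $U_NS^{r_j}_{f_N^j}\le Cr_j+o(1)$. Lemma A.1 transfers this bound to the expectation. Then (6) gives, for every $\varepsilon>0$,
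$$\operatorname{vol}\big(\{f_N^j\ne f_N^{j+1}\}\cap Q_0\big)\le\varepsilon+C_\varepsilon r_j+o(1).$$

For $j<2d$, this volume tends to zero. Apply Lemma A.1 at scale $r_j$ to the one-point measures defining $\hat d$, placed on the diagonal as in A.3. Their expectation has bounded density, so $\hat d(f_N^j,f_N^{j+1})\to0$. This continues the induction.

At $j=2d$, we find that $f_N$ is within volume $\varepsilon+C_\varepsilon r+o(1)$ of a function constant on $r$-cubes. There are finitely many such functions on $Q_0$. Choosing $\varepsilon$ and then $r$ small proves precompactness.

**Step 4: compactness for mixed segments.** Call a $(d-1)$-dimensional face of a network's partition a *wall* if its two sides have different labels. Fix $x$, and consider a wall element of area $dA$ at $a$ with unit normal $v$. By polar coordinates, the segment from $x$ to $x'\sim\mu$ crosses it in the direction $v$ with probability $\kappa\,dA$, where
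$$\kappa(x;a,v)=\frac{(v\cdot u)_+}{|a-x|^{d-1}}\int_{|a-x|}^\infty p(x+su)s^{d-1}ds,\qquad u=\frac{a-x}{|a-x|}.\tag{7}$$

Shrink $B_1$ and $Q_0$ so that every ray from $B_1$ through $Q_0$ continues through a fixed positive length of $B_2$. For $x\in B_1$ and $a\in Q_0$,
$$\kappa(x;a,v)+\kappa(x;a,-v)\ge c_0|v\cdot(a-x)|.$$
The averages $N^{-1}\sum_i\mathbf 1\{x_i\in B_1\}|v\cdot(a-x_i)|$ are uniformly Lipschitz in $(a,v)$. They therefore converge uniformly to their expectation, which is continuous and positive.

For large $N$, the wall area in $Q_0$ is thus at most $C\hat R_{\rm mix}(f)$ for every network $f$. Sets of uniformly bounded perimeter in a cube are precompact in measure. This gives (1) in the mixed case.

**Step 5: the lower bound.** Fix $M$ and $\varepsilon$, and put $t_l=l/M$. Consider the countable family of classifiers that are constant on the cubes of some dyadic grid and constant outside a bounded set. Choose $g'$ in this family with $\mathbb P(g'(m_{t_l})\ne g(m_{t_l}))<\varepsilon$ for all $l$.

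The law of $m_t$ is continuous in total variation, and $g'$ is almost surely constant near $m_{t_l}$. So there are ordered disjoint rational intervals $I_0,\dots,I_M\subset(0,1)$ such that
$$\mathbb P\big(g(m_t)\ne g'(m_{t_l})\big)<2\varepsilon\quad\text{for }t\in I_l.$$
Draw $\tau_l$ uniformly from $I_l$. By Lemma 5.4 and (1), the probability over training segments that $f_N(m_{\tau_l})\ne g'(m_{t_l})$ has upper limit at most $2\varepsilon$.

For a training segment with endpoints $(x,y)$ and $(x',y')$, consider the list
$$y,\ f_N(m_{\tau_0}),\ \dots,\ f_N(m_{\tau_M}),\ y'.$$
Its number of changes is at most
$$R(f_N;x,x')-1+\mathbf 1\{f_N(x)\ne y\}+\mathbf 1\{f_N(x')\ne y'\}.$$
Altering one entry alters the number of changes by at most two. Replace each middle entry by $g'(m_{t_l})$ and apply the law of large numbers for U-statistics. The left side of (2) is then at least
$$T_M(g')+2\operatorname{err}(g')-4(M+1)\varepsilon\ \ge\ T_M(g)+2\operatorname{err}(g)-6(M+1)\varepsilon.$$
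Let $\varepsilon\to0$ and take the supremum over $M$. For mixed segments, omit $y'$ from the list. ∎

*Proof of Theorem 5.2(a, b).* It suffices to show that the remainder vanishes almost surely along the subsequences given by Lemma 5.5. If it did not in (a), there would be $\varepsilon>0$ and infinitely many $f_N$ with
$$\hat R_1(f_N)+2\widehat{\operatorname{err}}(f_N)\le T_M(f_N)+2\operatorname{err}(f_N)-\varepsilon.$$
Their counts are at most $M+3$. By (1), the right side tends along a subsequence to $T_M(g)+2\operatorname{err}(g)-\varepsilon$. This contradicts (2). Part (b) follows in the same way. ∎

### A.5 Proof of Theorem 5.2(c)

Put $\delta=(N^{-1}\log^2N)^{1/d}$. We may assume $N$ is large. Let $\operatorname{dep}(a)$ be the distance from $a$ to the boundary of the support. This function is concave on the support.

In (7), use polar coordinates for $x$ in the ball of radius $\operatorname{dep}(a)$ around $a$. This gives
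$$\mathbb E[\kappa(x;a,v)+\kappa(x;a,-v)]\ge(\min p)\operatorname{dep}(a)\,\mathbb E\frac{|v\cdot(x'-a)|}{|x'-a|}\ge c_0\operatorname{dep}(a),\tag{8}$$
where the minimum is over the support.

Multiply $\kappa$ by a cutoff that vanishes for $|a-x|\le\delta$, equals one for $|a-x|\ge2\delta$, and is linear in between. Since $\kappa\le C|a-x|^{1-d}$, this lowers the mean by $O(\delta)$. The truncated kernel is at most $C\delta^{1-d}$ and has second moment at most $C\delta^{2-d}\log N$.

On $\{\operatorname{dep}(a)\ge\delta\}$, the truncated kernel is Lipschitz in $(a,v)$ with a constant polynomial in $N$. Indeed, $p$ is Lipschitz, and the distance from $a$ to the boundary in direction $u$ is Lipschitz in $(a,u)$ with a constant polynomial in $1/\delta$.

Bernstein's inequality on a net now shows that, with probability at least $1-1/N$,
$$\frac1N\sum_i\mathbf 1\{y_i=c\}\kappa(x_i;a,v)\ge\mathbb E[\mathbf 1\{y=c\}\kappa(x;a,v)]-C\delta\tag{9}$$
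for all $c$, $v$ and $a$ with $\operatorname{dep}(a)\ge\delta$. We may include in this event that each empirical label frequency is within $C\delta$ of $\pi_c$.

Traverse a segment from $(x,y)$ to $x'$. Give each label change, and likewise each wall crossing, the weight
$$\beta=1+\mathbf 1\{\text{label before}\ne y\}-\mathbf 1\{\text{label after}\ne y\}\in\{0,1,2\}.$$
The weights of all changes sum to $R(f;x,x')-1+\Delta$, where $\Delta=\mathbf 1\{f(x)\ne y\}-\mathbf 1\{f(x')\ne y\}$. Since the weights are nonnegative, keeping only some wall crossings can only lower this sum.

Keep the walls at depth at least $A\delta$, and integrate (9) over them. For a large constant $A$, inequality (8) absorbs the additive error and gives
$$\hat R_{\rm mix}-1+\widehat{\operatorname{err}}-\frac1N\sum_i\mu(f\ne y_i)\ \ge\ \mathbb E\sum_{\substack{\text{wall crossings }a\\ \operatorname{dep}(a)\ge A\delta}}\Big(\beta-\frac{A\delta}{\operatorname{dep}(a)}\Big).\tag{10}$$
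The expectation is over a fresh labeled point $(x,y)$ and a fresh $x'$.

By concavity, the retained crossings are consecutive. The terms $\beta-1$ telescope, so the inner sum is always at least $-1$. Let $n_M\le M$ be the number of changes on the grid, and put
$$e=\min\Big\{1,\frac{A\delta}{\min(\operatorname{dep}(x),\operatorname{dep}(x'))}\Big\}.$$
If $e<1$, all crossings are retained, and the inner sum is at least $(1-e)n_M+\Delta$. In either case it is at least $n_M+\Delta-(M+2)e$.

Since $\mu(\operatorname{dep}<t)\le Ct$, we have $\mathbb Ee\le C\delta\log N$. The right side of (10) is therefore at least
$$T_M-1+\operatorname{err}-\sum_c\pi_c\,\mu(f\ne c)-CM\delta\log N.$$
The label frequency terms on the two sides differ by $O(\delta)$, which proves the claim. ∎

### A.6 Proofs for Section 6

*Proof of Lemma 6.4.* Let $\Lambda(s)=(1-|s|)_+$, which takes three neurons. Let $\operatorname{clip}$ be truncation to $[-1,1]$, which takes two. Draw independent uniform unit vectors $u_{i1},u_{i2}$, and set
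$$F(x)=\operatorname{clip}\Big(\frac{G(x)}\gamma\Big)+\frac23\sum_{i:\,g(x_i)\ne y_i}(2y_i-1)\sum_{j=1}^2\Lambda\Big(\frac{u_{ij}\cdot(x-x_i)}\gamma\Big).$$
This has the stated architectures, since two neurons per layer can carry a real number forward.

Almost surely no three training points are collinear. On each training segment, the zeros of $G$ and the crossings of the chosen hyperplanes are then almost surely distinct interior points. The only exception is that the two hyperplanes through an endpoint $x_i$ meet there. For small $\gamma$, these points affect disjoint parts of the segment.

A single tent has height $2/3$ and changes no sign. At $x_i$, two tents add to $4/3$ and correct the label. They decay monotonically along the segment, so they create exactly one region. Thus $f=\mathbf 1\{F>0\}$ interpolates, and
$$R(f;x_i,x_j)=R(g;x_i,x_j)+\mathbf 1\{g(x_i)\ne y_i\}+\mathbf 1\{g(x_j)\ne y_j\}.$$

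For almost every fresh $x'$ and all sufficiently small $\gamma$, the same identity holds on $[x_i,x']$ with only the first indicator. For fixed $N$, counts are bounded uniformly in $\gamma$, and $f\to g$ almost everywhere as $\gamma\to0$. Choose $\gamma$ sufficiently small for each sample. Bounded convergence and the law of large numbers give all the stated limits. ∎

*Proof of Theorem 6.1.* We first show that regular classifiers approach $\inf J$. For bounded real $u$, define
$$\mathcal V(u)=\sup_M\sum_{l=1}^M\mathbb E|u(m_{l/M})-u(m_{(l-1)/M})|.$$
This is a seminorm, and $\mathcal V(u)\le\operatorname{Lip}(u)\,\mathbb E|x-x'|$. Extend $J$ by $J(u)=1+\mathcal V(u)+2\mathbb E|u(x)-y|$.

Let $\xi$ have a smooth density supported in a ball on which every mixture component $p_j$ is bounded below. For $z=(1-\alpha)x+\alpha\xi$, log-concavity gives
$$p_j(x)\le p_j(z)\big(\sup p_j/p_j(\xi)\big)^\alpha.$$
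Conditionally on $\xi$, the law of $z$ is therefore at most $(1+o(1))\mu$ as $\alpha\to0$, uniformly in $\xi$.

Given $g$ with $J(g)<\infty$, put $u_\alpha(x)=\mathbb E_\xi\, g((1-\alpha)x+\alpha\xi)$. This function is smooth and tends to $g$ in $L^1(\mu)$. Affine maps preserve the parametrization of segments, so $\mathcal V(u_\alpha)\le(1+o(1))\mathcal V(g)$.

Multiply $u_\alpha$ by a smooth, compactly supported cutoff that equals one on a large ball and has a small Lipschitz constant. Then interpolate linearly on a fine regular triangulation. Each step increases $J$ by an arbitrarily small amount. The result is a continuous piecewise linear $v:\mathbb R^d\to[0,1]$ with finitely many pieces. Every such function is a ReLU network (Arora et al., 2018).

For all but finitely many $\theta\in(0,1)$, the classifier $\mathbf 1\{v>\theta\}$ is regular. The identity $\int_0^1|\mathbf 1\{a>\theta\}-\mathbf 1\{b>\theta\}|\,d\theta=|a-b|$ for $a,b\in[0,1]$, together with Fatou's lemma, gives
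$$\int_0^1J(\mathbf 1\{v>\theta\})\,d\theta\le J(v).$$
So regular classifiers approach $\inf J$.

Lemma 6.4 now gives $\limsup\hat R_1(f_N)\le\inf J$ almost surely. By Lemma 5.5, subsequences of $(f_N)$ have limits $g$ with $J(g)\le\liminf\hat R_1(f_N)$. Every such limit minimizes $J$, and both conclusions follow. ∎

*Proof of Theorem 6.2.* Let $g^*$ be the true halfspace. Put $e=\mu(f_N\ne g^*)$ and $b=|\mu(f_N=1)-1/2|$, so that $b\le\min(e,1/2)$. Then
$$T_1(f_N)=\tfrac32-2b^2,\qquad \operatorname{err}(f_N)=\rho+(1-2\rho)e.$$
Apply Theorem 5.2(a) with $M=1$, and apply Lemma 6.4 to $g^*$ and to a constant. Together they give
$$\tfrac32-2b^2+2\rho+2(1-2\rho)e\le\min\{\tfrac32+2\rho,\ 2\}+o_P(1).$$

If $\rho<1/4$, use $2b^2\le e$ to obtain $(1-4\rho)e\le o_P(1)$. Hence the error tends to $\rho$.

If $\rho>1/4$, use $e\ge b$ to obtain $(\tfrac12-b)(2b+4\rho-1)\le o_P(1)$. Hence $b\to1/2$. The classifier is asymptotically constant, and its error tends to $1/2$. ∎

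*Proof of Theorem 6.3.* Approximate the Bayes classifier in $L^1(\mu)$ by a piecewise linear function and threshold it as above. This gives a regular $g$ whose error is within $\varepsilon/4$ of the Bayes error. Choose $M_0$ so that $T(g)-T_M(g)\le\varepsilon/2$ for $M\ge M_0$. Theorem 5.2(a), minimality and Lemma 6.4 give
$$2\operatorname{err}(f_N)\le\hat R_1(f_N)-T_M(f_N)+o_P(1)\le2\operatorname{err}(g)+\varepsilon/2+o_P(1).\qquad∎$$

### A.7 Proofs for Section 7

Write $G(x)=x^{(1)}$. On a simplex, the count of $\mathbf 1\{G>0\}$ equals the number of distinct vertex labels. Its training count therefore tends to $D_k$.

*Proof of Proposition 7.1.* Let $\Sigma$ be the union of the training $k$-simplices, which is a null set. Put $\varphi=A\operatorname{dist}_\infty(\cdot,\Sigma)$ and
$$F=\max\{G-\varphi,\ \min\{-G,\ G+\varphi\}\}.$$
This is a ReLU network. It equals $G$ on $\Sigma$ and $-G$ wherever $\varphi\ge2|G|$. Taking $A$ sufficiently large for each sample makes it $k$-deceptive.

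Write $s=s_N$. Increase $A$ so that, on every $s$-cube within distance $N$ of the origin, only simplices meeting the cube's closure affect $F$. Let $\mathcal F_N$ consist of these networks for all configurations of $N$ points.

Each simplex meets $O(s^{-k})$ closed cubes in a fixed ball, and $N^{k+1}s^{-k}=O(Ns^{-d})$. So all but $O(s^{-d}/\log N)$ of these cubes meet at most $N\log N$ simplices. The $\ell_\infty$ distance to a simplex is a maximum of $O(1)$ affine functions. On each nonexceptional cube, $\{F>0\}$ is therefore given by a fixed Boolean formula in $O(N\log N)$ halfspaces. Such sets have VC dimension $O(N\log^2N)$. ∎

*Proof of Proposition 7.2.* Consider each arc between consecutive training points with the same label. Add to $G$ one neuron that is positive on this open arc and zero on the convex hull of the sample. Give it a very large output weight of the wrong sign. The network is unchanged on the hull, and its error tends to one. ∎

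*Proof of Proposition 7.3.* For small $c_0$, with probability tending to one, $0.9d\le|x_i|^2\le1.1d$ and $|x_i\cdot x_j|\le0.1d$ for all $i\ne j$. Take
$$F(x)=-G(x)+A\sum_i(2y_i-1)\,(x_i\cdot x-d/4)_+.$$

On $[x_i,x_j]$, only neurons $i$ and $j$ of the sum can be active, and at every point one of them is at least $0.15d$. If the labels agree, the sum has constant sign. If they differ, it is strictly monotone along the segment, with slope at least $0.8d$ in absolute value. For large $A$, the network therefore interpolates and has exactly $1+\mathbf 1\{y_i\ne y_j\}$ regions on the segment.

A fresh point activates no neuron of the sum with probability at least $1-Ne^{-d/36}$. On this event $F=-G$, so the test error tends to one. ∎
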